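\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newenvironment{proof}{\noindent{\em Proof:}}{\hfill$\Box$\vspace{2ex}}
\numberwithin{equation}{section}
\def\bN{\mathbb N}\def\bZ{\mathbb Z}\def\bQ{\mathbb Q}
\def\bR{\mathbb R}\def\bC{\mathbb C}
\def\cB{\mathcal B}\def\cC{\mathcal C}\def\cZ{\mathcal Z}
\def\eps{\varepsilon}\def\vp{\varphi}
\DeclareMathOperator{\re}{Re}\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\supp}{supp}\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Universal Polynomial Kernels and Korevaar's\\ M\"untz Condition in All Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A kernel method can approximate every continuous target only if its kernel is universal. For polynomial kernels on the line, universality is decided by the M\"untz theorem. In two variables, Korevaar conjectured that monomials $x^\lambda$ with exponents in an interior angle are complete as soon as $\sum|\lambda|^{-2}$ diverges. We prove this statement in every dimension $d$, with the series $\sum|\lambda|^{-d}$. It follows from a Blaschke condition for the lattice zeros of bounded holomorphic functions on tube domains. The density condition is best possible, and the result fails if lattice points are replaced by separated real exponents. We deduce a criterion for universal polynomial kernels on $\bR^d$ that reduces to the known characterization when $d=1$.
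\end{abstract}

\section{Introduction}

In kernel-based learning, an unknown function is estimated from its samples by a linear combination of sections $K(x_j,\cdot)$ of a reproducing kernel $K$. No amount of data will help if such combinations cannot come close to the target. This is the reason for the following notion \cite{Steinwart,MXZ}.

\begin{definition}
A continuous reproducing kernel $K$ on $\bR^d$ is universal if the functions $K(x,\cdot)$, $x\in\cZ$, span a dense subspace of $C(\cZ)$ whenever $\cZ\subseteq\bR^d$ is compact.
\end{definition}

We are concerned with the polynomial kernels
\begin{equation}\label{kernel}
K(x,y)=\sum_{\lambda\in\bZ_+^d}\alpha_\lambda x^\lambda y^\lambda,\qquad x,y\in\bR^d,
\end{equation}
where $\bZ_+=\bN\cup\{0\}$, $\alpha_\lambda\ge0$, and $\sum\alpha_\lambda z^\lambda$ is entire. Such a kernel is universal exactly when the monomials with exponents in $\supp\alpha:=\{\lambda:\alpha_\lambda>0\}$ span a dense subspace of every $C(\cZ)$, see \cite{MXZ,WZ}. For $d=1$, Wang and Zhang \cite{WZ} showed by the M\"untz theorem that this happens if and only if $\alpha_0>0$ and $\sum1/\lambda$ diverges over both the positive even and the odd elements of $\supp\alpha$. For $d\ge2$ they pointed to multivariate versions of the M\"untz theorem.

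The multivariate problem is much less well understood. There are theorems for exponent sets with a special structure, see for instance \cite{Ogawa,Kroo}. For unstructured sets, Korevaar and Hellerstein \cite{KH} proved in two variables that lattice points of positive density give a complete system. Ronkin \cite{Ronkin} and Berndtsson \cite{Berndtsson} obtained positive density theorems in any number of variables, and for separated real exponents. In one variable, however, the true threshold lies well below positive density. Its natural analogue is the following.

\begin{definition}
An interior cone is a set $\{x\in[0,\infty)^d:\min_ix_i\ge c\max_ix_i\}$ with $0<c<1$. A set $\Lambda\subseteq\bN^d$ satisfies the M\"untz condition if for some interior cone $\cC_0$,
\begin{equation}\label{muntz}
\sum_{\lambda\in\Lambda\cap\cC_0}|\lambda|^{-d}=+\infty.
\end{equation}
\end{definition}

Korevaar conjectured for $d=2$ that (\ref{muntz}) makes the monomials $x^\lambda$, $\lambda\in\Lambda$, complete in $L^2$ of the unit square (see \cite[Chapter 7]{HL}). The main purpose of this paper is to prove that (\ref{muntz}) implies completeness for every $d$. The central result is Theorem \ref{main}, which says that $\sum|\lambda|^{-d}$ converges over the lattice zeros, in a closed subcone, of any nontrivial bounded holomorphic function on the tube over a cone. The M\"untz theorem and the criterion for universal kernels are Theorems \ref{thmmuntz} and \ref{thmkernel}. They apply, for example, to any set occupying a proportion $1/\log R$ of the lattice points of size about $R$ in an interior cone, however these points are placed. No weaker counting condition suffices. Moreover, in contrast with the positive density theorems, the result is false for separated real exponents, so the proof has to be partly arithmetic.

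Section 2 reduces universality to a question about zeros. In Section 3 we show that the zero set of a bounded function has small area in thin cells pointing at the origin. Section 4 shows that, as a consequence, most lattice zeros in such a cell lie on hyperplanes. In Section 5 we prove that a hyperplane carrying many lattice zeros forces zeros on the rays that cross it, and this leads to the main theorem. Polynomial kernels and the examples are treated in Section 6.

\section{Universality and Zeros of Mellin Transforms}

This section passes from kernels to holomorphic functions and lists the standard tools to be used. For nonempty $J\subseteq\{1,\dots,d\}$ and $p\in\{0,1\}^J$, let $\Lambda_{J,p}$ consist of those $\lambda\in\supp\alpha$ whose nonzero coordinates are exactly the $\lambda_i$, $i\in J$, and which satisfy $\lambda_i\equiv p_i\pmod 2$ for $i\in J$. We regard it as a subset of $\bN^J$.

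\begin{lemma}\label{mellin}
Suppose that $\alpha_0>0$ and that the kernel (\ref{kernel}) is not universal. Then some $\Lambda_{J,p}$ lies in the zero set of a bounded holomorphic function $f\not\equiv0$ on $(0,\infty)^J+i\bR^J$.
\end{lemma}
\begin{proof}
By the Hahn--Banach theorem and a dilation, a nonzero measure $\mu$ on $[-1,1]^d$ annihilates $x^\lambda$ for all $\lambda\in\supp\alpha$. Let $\mu_J$ be its restriction to the set where $x_i\ne0$ exactly for $i\in J$, and take a maximal $J$ with $\mu_J\neq0$. Since $\alpha_0>0$, $J$ is nonempty. By maximality, $\mu_J$ annihilates $x^\lambda$ for $\lambda\in\Lambda_{J,p}$ and every $p$. Let $\nu_p$ be the image of $\prod_{i\in J}({\rm sgn}\,x_i)^{p_i}\mu_J$ under $x\mapsto(|x_i|)_{i\in J}$. These measures on $(0,1]^J$ determine $\mu_J$, so one of them is nonzero. Its Mellin transform $f(z)=\int x^zd\nu_p(x)$ is bounded and vanishes on $\Lambda_{J,p}$. It is nontrivial by uniqueness for the Fourier transform.
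\end{proof}

We write $a\lesssim b$ for $a\le Cb$, and $a\asymp b$ for $a\lesssim b\lesssim a$. The product $z\cdot\zeta=\sum z_i\zeta_i$ is bilinear. The area of a complex hypersurface in $\bC^m$ is its $(2m-2)$-dimensional measure, which is the number of points if $m=1$. We need five standard facts.

\begin{description}
\item[(F1)] Let $v\ge0$ be superharmonic in $\{|\zeta|<\rho,\ \re\zeta>0\}$, and let $v\ge M$ on a disc of radius $c\rho$ in this half-disc. Then $v(a)\gtrsim Ma/\rho$ for $0<a<\rho/2$, with a constant depending only on $c$. This follows by comparison with the Green function.

\item[(F2)] Let $g\not\equiv0$ be holomorphic with $|g|\le1$ in a bounded domain $\Omega\subseteq\bC^m$, and let $X\subseteq\Omega$ be compact. Then the area of $\{g=0\}\cap X$ is at most $C\inf_X(-\log|g|)$, where $C=C(\Omega,X)$. This follows from the Poincar\'e--Lelong formula and the Riesz decomposition.

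\item[(F3)] Suppose in (F2) that $m=1$ and $\max_X|g|\ge e^{-n}$ with $n\ge1$. For $M\ge C$, the set $\{\zeta\in X:|g|\le e^{-Mn}\}$ is covered by at most $Cn$ discs whose radii add up to at most $Ce^{-cM}$. The constants depend on $\Omega$ and $X$. This is Cartan's estimate \cite[Lecture 11]{Levin}.

\item[(F4)] If $Z$ is a complex hypersurface in a ball $B(p,r)\subseteq\bC^m$, $p\in Z$, and $g$ is holomorphic in the ball, then $r^{2m-2}|g(p)|^2\lesssim\int_Z|g|^2$. This is the mean value inequality on minimal varieties \cite[\S17]{Simon}.

\item[(F5)] Let a lattice in $\bR^m$ have successive minima $\mu_1\le\dots\le\mu_m$. Its covolume is $\asymp\mu_1\cdots\mu_m$, it has a basis with lengths $\asymp\mu_i$, and a ball of radius $r$ contains $\lesssim\prod(1+r/\mu_i)$ of its points. The dual lattice has a nonzero vector of length $\lesssim1/\mu_m$. See \cite{Cassels}.
\end{description}

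\section{Bounded Holomorphic Functions on Tubes}

The aim of this section is to approximate $\log|f|$ by linear functions on thin cells, with errors that can be summed. Let $d\ge2$, let $\cC\subseteq\bR^d$ be an open convex cone, and let $f\not\equiv0$ be holomorphic on $\cC+i\bR^d$ with $u:=\log|f|\le0$. We write $z=x+iy$ and $x=(x_1,x')$. For $w\in\bR^{d-1}$ we put $\omega=(1,w)$. Fix a dyadic cube $Q\subseteq\bR^{d-1}$ such that $\omega\in\cC$ for all $w$ in the closed concentric cube $3Q$. In this section and in Section 5, constants may depend on $d$, $f$ and $Q$.

For integers $s\ge0$ and $w\in3Q$ define
$$
B_s(w):=\sup\Bigl\{\frac{u(a\omega+iy)}a:\ 0<a\le2^s,\ |y|\le2^s\Bigr\},
$$
and set $B_s:=B_0$ for $s<0$. These functions are lower semicontinuous and increase with $s$. Since $f$ cannot vanish on all of $\{\omega+iy:|y|\le1\}$, compactness gives $-C\le B_s\le0$. Let $H_s$ be the largest convex minorant of $B_s$ on $3Q$. The $H_s$ also increase with $s$. They are uniformly bounded, and hence uniformly Lipschitz on $2Q$. We first show that $B_s$ is almost convex.

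\begin{lemma}\label{convex}
For all integers $s,k\ge0$ we have $H_s\le B_s\le H_{s+k}+C2^{-k}$.
\end{lemma}
\begin{proof}
We may assume that $k$ is large. Put $S=2^s$ and $\delta=2^{-k}$. The three lines theorem, applied to $f(z)e^{\delta z\cdot z/S}$, shows that
$$
h(w):=\frac1S\sup_{y\in\bR^d}\Bigl(u(S\omega+iy)+\delta S|\omega|^2-\frac{\delta|y|^2}S\Bigr)
$$
is convex. The points with $|y|\le2^kS$ contribute at most $B_{s+k}(w)+C\delta$, and the others at most $C\delta-2^k$. Thus $h\le B_{s+k}+C\delta$, and by convexity $h\le H_{s+k}+C\delta$.

Fix $|y|\le S$ and write $\zeta=a+ib$. The function $u(iy+\zeta\omega)-h(w)a$ is subharmonic and bounded above in the strip $0<a<S$. Its upper limits are at most $0$ on the left edge and at most $C\delta(S+b^2/S)$ on the right edge. It is therefore majorized by the nonnegative harmonic function
$$
C\delta\Bigl(a+\frac{3ab^2-a^3+aS^2}{3S^2}\Bigr).
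$$
Taking $b=0$ gives $B_s\le h+C\delta$.
\end{proof}

Let $L=100d$, and let $\vp_0$ be a sufficiently small power of $1/2$. Implied constants will not depend on $\vp_0$. By a cube $I$ we mean a half-open dyadic subcube of $Q$ of side $\vp\le\vp_0$. Its center is $w_I$, and $I^*$ is the ball $B(w_I,L\vp)$. We attach to $I$ the integer $k$ given by
$$
2^{-k}=\vp^{4(d+1)^2}.
$$
Fix a smooth $\chi\ge0$ that equals $1$ on $B(0,2L)$ and is supported in $B(0,3L)$. Put $\chi_I(w)=\chi((w-w_I)/\vp)$. For $t,n\in\bN$ define
\begin{align*}
\kappa(I,t)&:=\vp^2+\vp^{3-d}\int\chi_I\,\Delta H_{t+k},&
\beta_n(I,t)&:=\frac1{|I^*|}\int_{I^*}(B_{t+n}-B_{t-n}),\\
\eps(I,t)&:=t^{-2}+\sum_{j\ge0}2^{-j/2}\beta_{2k+j}(I,t),&
E(I,t)&:=\kappa(I,t)+\eps(I,t).
\end{align*}
Here the Laplacian $\Delta H_s$ is a positive measure. Thus $\kappa$ measures curvature across the directions in $I$, and $\eps$ measures growth along them near the scale $2^t$. If $I'$ is the parent of $I$, then
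\begin{equation}\label{easy}
\kappa(I,t)\lesssim\vp,\qquad\sum_t\eps(I,t)\lesssim k,\qquad\eps(I,t)\lesssim\eps(I',t).
\end{equation}
The first bound comes from the Lipschitz property and the second from telescoping. The third holds because $I^*\subseteq(I')^*$ and the two values of $k$ differ by a constant.

\begin{lemma}\label{energy}
Summing over the cubes $I$ of a fixed side $\vp$, we have
$$
\sum_I\sum_{t\ge1}|I|\,\kappa(I,t)\,\eps(I,t)\lesssim k\vp^2.
$$
\end{lemma}
\begin{proof}
Let $G_s$ be the convolution of $H_s$ with $\vp^{1-d}\rho(\cdot/\vp)$, where $\rho$ is a fixed smooth compactly supported probability density, positive on $B(0,5L)$. On $\frac32Q$ the $G_s$ are convex, uniformly bounded and Lipschitz, and increasing in $s$. Let $\eta\ge0$ be a smooth cutoff supported there and equal to $1$ on $Q$. Integration by parts gives
$$
\int\eta\,(G_{s+n}-G_s)\,\Delta(G_{s+n}+G_s)\le\int\eta\,(|\nabla G_s|^2-|\nabla G_{s+n}|^2)+C\int_{\frac32Q}(G_{s+n}-G_s).
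$$
The right side telescopes in $s$, with sum $O(n)$. Since the Laplacians are nonnegative,
\begin{equation}\label{en1}
\sum_s\int_Q(G_{s+n}-G_{s-n})(1+\Delta G_s)\lesssim n.
\end{equation}
For every $w\in I$ we have $\kappa(I,t)\lesssim\vp^2(1+\Delta G_{t+k}(w))$, and for $s'\ge s$ the mean of $H_{s'}-H_s$ over $I^*$ is $\lesssim(G_{s'}-G_s)(w)$. In particular $\sum_I|I|\kappa(I,t)\lesssim\vp^2$, which takes care of the term $t^{-2}$ in $\eps$.

To pass from $H$ to $B$, let $d_s$ be the mean over $I^*$ of $(B_s-H_{\max(s,0)+k})_+$. By Lemma \ref{convex}, $0\le d_s\lesssim2^{-k}$ and
$$
\beta_n(I,t)\le\frac1{|I^*|}\int_{I^*}(H_{t+n+k}-H_{t-n})+d_{t+n}-d_{t-n}.
$$
Since $H_s$ is monotone in $s$ and $|\Delta\chi_I|\lesssim\vp^{-2}$, the sequence $t\mapsto\kappa(I,t)$ has total variation $O(1)$. Summation by parts shows that the partial sums of $\sum_t\kappa(I,t)(d_{t+n}-d_{t-n})$ are $O(n2^{-k})$. Together with (\ref{en1}) this gives
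$$
\sum_I\sum_t|I|\,\kappa(I,t)\beta_n(I,t)\lesssim(n+k)\vp^2.
$$
It remains to put $n=2k+j$ and sum with the weights $2^{-j/2}$.
\end{proof}

The next lemma provides lines on which $f$ is not too small.

\begin{lemma}\label{ray}
Let $w\in I^*$, $k\le s\le t$, $r=2^s$ and $\delta=B_{t+k}(w)-B_{s-k}(w)+t^{-2}$. There is a $y\in\bR^d$ with $|y|\le2^{-k}r$ such that
$$
v(\zeta):=B_{t+k}(w)\re\zeta-u(iy+\zeta\omega)
$$
is nonnegative for $\re\zeta>0$, $|\zeta|<2^{k/2}r$, and $v(\zeta)\lesssim\delta r$ at some point with $|\zeta-r|<r/2$.
\end{lemma}
\begin{proof}
By the definition of $B_{s-k}$ we can choose $y$ and $0<a\le2^{-k}r$ with $v(a)\le\delta a$. Nonnegativity follows from the definition of $B_{t+k}$. Now apply (F1) in the half-disc of radius $2r$.
\end{proof}

Put $R=2^t$ and define the \emph{cell}
$$
\tau(I,t):=\{a\omega:\ R\le a<2R,\ w\in I\}.
$$
Its \emph{cell coordinates} $\hat z$ are given by $z=R\bigl(\hat z_1\omega_I+\vp(0,\hat z')\bigr)$, where $\omega_I=(1,w_I)$. On the cell, $1\le\hat x_1<2$ and $|\hat x|\le d+1$. From now on, balls, distances and areas associated with a cell refer to these coordinates. The domain
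$$
\Omega:=\{z:\ |\hat x'|<L\hat x_1,\ |\hat z|<L\}
$$
contains the closed complex $\frac12$-neighborhood of the cell.

\begin{lemma}\label{cell}
Let $t\ge k$. There is a real linear form $\ell$ such that $V(z):=\ell(x)-u(z)$ is nonnegative on $\Omega$ and
\begin{equation}\label{ell}
\ell(\omega)\le B_{t+k}(w)+C\kappa(I,t),\qquad w\in I^*.
\end{equation}
The zero set of $f$ has area $\lesssim E(I,t)R$ in the $\frac12$-neighborhood of the cell.
\end{lemma}
\begin{proof}
Subtract from $H_{t+k}$ a supporting affine function at $w_I$. The difference is nonnegative and convex, so on $I^*$ it is $\lesssim m(2L\vp)$, where $m(\varrho)$ is its mean over the sphere of radius $\varrho$ about $w_I$. As $m$ is convex and $m(0)=0$, we have $m(\varrho)\le\varrho m'(\varrho)$. By Green's formula, $m(2L\vp)\lesssim\kappa$. Since $2^{-k}\le\kappa$, Lemma \ref{convex} lets us add $C\kappa$ to the affine function and obtain
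$$
B_{t+C_0}(w)\le\ell(\omega)\le H_{t+k}(w)+C\kappa,\qquad w\in I^*.
$$
Here $C_0$ is a fixed integer with $|z|\le2^{t+C_0}$ on $\Omega$. This gives $V\ge0$ and (\ref{ell}).

Next choose $w\in I$ with $B_{t+k}(w)-B_{t-k}(w)\lesssim\eps$, and use Lemma \ref{ray} with $s=t$. The vector $y$ has length $O(\vp)$ in cell coordinates. By (\ref{ell}), $V\lesssim ER$ at some point of a fixed compact subset of $\Omega$. The area bound follows from (F2) applied to $fe^{-\ell}$.
\end{proof}

\section{Lattice Points on Hypersurfaces}

In this section we relate the area of a complex hypersurface to the real points and the lattice points on it. Constants depend only on the dimension and on the exponent $\vartheta$ below. The first lemma is essentially due to Berndtsson \cite{Berndtsson}. We include a short proof.

\begin{lemma}\label{separated}
If a complex hypersurface $Z$ in $B(0,1)\subseteq\bC^m$ contains $N$ real points of $B(0,\frac14)$ at mutual distances at least $h$, where $0<h<\frac14$, then its area is $\gtrsim Nh^{m-1}$.
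\end{lemma}
\begin{proof}
The function $\psi=(h^2+|y|^2)^{1/2}$ is plurisubharmonic and bounded by $2$ on the ball. Where $|y|\le h$ it satisfies $dd^c\psi\gtrsim h^{-1}dd^c|z|^2$. The balls of radius $h/2$ about the points are disjoint, and by (F4) each contains area $\gtrsim h^{2m-2}$ of $Z$. Hence $Nh^{m-1}\lesssim\int_{Z\cap B(0,1/2)}(dd^c\psi)^{m-1}$. By the Chern--Levine--Nirenberg inequality \cite[Chapter III]{Demailly}, the integral is at most a constant times the area of $Z$.
\end{proof}

We next replace an analytic hypersurface by an algebraic one. The idea goes back to Bombieri and Pila \cite{BP}, and it was developed for complex analytic sets by Binyamini and Novikov \cite{BN}. The dimension count in our proof is a trace argument of the kind used by Li \cite{Li}. It is essential for us that the loss depends only on the \emph{ratio} of the size of the box to the area.

\begin{lemma}\label{siegel}
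Let $Z$ be a complex hypersurface in $B(0,2)\subseteq\bC^d$ of area at most $D$, where $D\ge1$. Let $X_1,\dots,X_d$ be affine coordinates with $|X_i|\le AD$ on this ball, where $A\ge3$. Then some nonzero $P\in\bQ[X_1,\dots,X_d]$ of degree $\lesssim D\log^dA$ vanishes at all points of $Z\cap B(0,\frac12)$ at which $X\in\bZ^d$.
\end{lemma}
\begin{proof}
Let $n=\lceil C_2D\log^dA\rceil$ and $S=C_1n\log A$, where first $C_1$ and then $C_2$ are taken large. On the polynomials of degree less than $n$ in each $X_i$, consider the Hermitian forms
$$
a(P)=\int_{Z\cap B(0,1)}|P|^2e^{-S|z|^2},\qquad b(P)=\int_Z|P|^2e^{-S|z|^2}.
$$
Applying (F4) to $P(z)e^{-S(z-p)\cdot\bar p}$, we find for $p\in Z\cap B(0,1)$ that
\begin{equation}\label{point}
|P(p)|^2e^{-S|p|^2}\lesssim S^{d-1}\int_{Z\cap B(p,S^{-1/2})}|P|^2e^{-S|z|^2}.
\end{equation}
Modulo the null space of $b$, take a $b$-orthonormal basis $P_j$ that diagonalizes $a$. By (\ref{point}), $\sum_j|P_j(p)|^2e^{-S|p|^2}\lesssim S^{d-1}$. Integrating this, we see that the number $M$ of indices with $a(P_j)>\frac12$ is $\lesssim DS^{d-1}$.

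Now consider the polynomials
$$
\sum_{0\le\nu_1,\dots,\nu_d<n}c_\nu\binom{X_1}{\nu_1}\cdots\binom{X_d}{\nu_d},\qquad c_\nu\in\bZ\cap[0,e^n].
$$
There are at least $\exp(n^{d+1})$ of them, and they take integer values on $\bZ^d$. Each binomial factor is at most $(2eA)^n$ in modulus on the ball, so these polynomials are bounded there by $e^{S/8}$. Their $M$ distinguished coordinates in the basis $P_j$ are thus at most $e^S$ in modulus. Divide the range of each such coordinate into squares of side $e^{-S}$. The number of resulting boxes is at most $\exp(CDS^d)$, which is less than $\exp(n^{d+1})$.

Two of the polynomials therefore fall in the same box. Their difference $P\ne0$ satisfies $a(P)\le2Me^{-2S}+\frac12b(P)$. Hence
$$
a(P)\le4Me^{-2S}+\bigl(b(P)-a(P)\bigr)\le4Me^{-2S}+4De^{-3S/4}.
$$
By (\ref{point}), $|P|^2\lesssim S^{2d}e^{-S/2}$ on $Z\cap B(0,\frac12)$. So $|P|<1$ there, and its integer values are zero.
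\end{proof}

We need to count lattice points on curves whose degree is nearly as large as the box. The known bounds that are quadratic in the degree \cite{BCN} contain a power of the logarithm of the size of the box, which we cannot afford. The following variant uses the determinants of \cite{BP} and the Wronskians of \cite{Pila}.

\begin{lemma}\label{curves}
Let $0<\vartheta<1$ and $n,N\ge1$, and let $P\in\bR[X,Y]$ be nonzero of degree at most $n$. The number of integer zeros of $P$ in $[-N,N]^2$ that lie on no complex line contained in $\{P=0\}$ is
$$
\lesssim\Psi(n,N):=n^2(1+N/n)^\vartheta+nN^{2/3}.
$$
\end{lemma}
\begin{proof}
Choose $j$ with $4/(j+3)\le\vartheta$, and list the $M=(j+1)(j+2)/2$ monomials of degree at most $j$. Factor $P$ over $\bC$. A factor of degree $m$ that is not proportional to a real polynomial has at most $m^2$ real zeros. A real absolutely irreducible curve of degree $m\ge2$ has $O_{m,\epsilon}(N^{1/m+\epsilon})$ integer points in the square \cite{BP}. The real factors of degree between $2$ and $M+1$ thus contribute $O(nN^{2/3})$ points. Let $F$ be the product of the distinct real factors of degree greater than $M+1$, and put $l=1+N/n$.

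Cut the real curve $F=0$ along the sides of the square and along the $O(n)$ lines $X\in l\bZ$ and $Y\in l\bZ$ that meet the square. Cut it also at the zeros of the following functions:
\begin{itemize}
\item $F_X$, $F_Y$ and $F_X\pm F_Y$;
\item $d^iY/dX^i$ and $d^iX/dY^i$ for $i\le M+1$;
\item the Wronskians along the curve of the first $m$ monomials, for $m\le M$.
\end{itemize}
Their numerators have degree $O(n)$. None of them vanishes identically on a component, since that would force its degree to be at most $M+1$. By B\'ezout's theorem there are $O(n^2)$ cut points, even when counted with their multiplicities on the curve. Hence there are $O(n^2)$ arcs in the square. It suffices to show that each has $O(l^\vartheta)$ integer points.

After exchanging the variables if necessary, an arc is a graph $Y=g(X)$ over an interval of length at most $l$, with $|g'|\le1$. At distance $\delta$ from the ends of the interval,
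\begin{equation}\label{deriv}
|g^{(i)}|\lesssim\delta^{1-i},\qquad1\le i\le M.
\end{equation}
Indeed, $g^{(i)}$ is monotone and of constant sign. Its modulus at a point is thus at most the modulus of its mean over one of the two adjacent intervals of length $\delta/2$, and (\ref{deriv}) follows by induction.

Take $M$ integer points of the arc whose abscissas are at distance $\asymp\delta\ge1$ from the ends and fill an interval of length $l'\le\delta$. Form the determinant of the $M$ monomials at these points. It is an integer. It is nonzero, because the nonvanishing of the Wronskians makes the monomials a Chebyshev system on the arc. It does not change when the origin is moved to one of the points. After this move, (\ref{deriv}) bounds the $i$-th derivative of each monomial along the arc by $C\delta^{j-i}$. Passing to divided differences gives
$$
1\lesssim\delta^{jM}(l'/\delta)^{M(M-1)/2},
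$$
that is, $l'\gtrsim\delta^{1-4/(j+3)}$. So $O(\delta^\vartheta)$ points lie at distance $\asymp\delta$ from the ends. Summing over dyadic $\delta\le l$ finishes the proof.
\end{proof}

\begin{lemma}\label{hyper}
Let $P\in\bQ[X_1,\dots,X_d]$ be nonzero, of degree at most $n$, and without linear factors over $\bQ$. Let $1\le N_1\le\dots\le N_d$. Then $P$ has $\lesssim N_3\cdots N_d\,\Psi(n,N_d)$ integer zeros with $|X_i|\le N_i$.
\end{lemma}
\begin{proof}
Since $\Psi(n,N)/n$ increases with $n$, we may assume that $P$ is irreducible over $\bQ$. An irreducible variety of dimension $m$ and degree $n'$ contains $\lesssim n'N_{d-m+1}\cdots N_d$ integer points of the box. This is seen by induction, slicing along a nonconstant coordinate. Consequently, if $G$ is coprime to $P$ and has degree at most $3n$, then $P$ and $G$ have $\lesssim n^2N_3\cdots N_d$ common integer zeros in the box.

If $P$ is not absolutely irreducible, each rational zero lies on all the conjugate components and is singular. We then take for $G$ a nonzero partial derivative of $P$, and are done.

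Suppose that $P$ is absolutely irreducible. With subscripts denoting derivatives, put
$$
G_{ij}=P_j^2P_{ii}-2P_iP_jP_{ij}+P_i^2P_{jj}.
$$
Some $G_{ij}$ is coprime to $P$. To see this, discard the variables on which $P$ does not depend, so that all $P_i$ are nonzero at a generic point of $\{P=0\}$. If all $G_{ij}$ vanished on $\{P=0\}$, the Hessian form at such a point would vanish on all the vectors $e_i/P_i-e_j/P_j$. By polarization it would vanish on the tangent space. The hypersurface would then be a hyperplane, contrary to assumption.

Fix such a pair $i,j$. If a zero of $P$ lies on a line that is contained in $\{P=0\}$ and parallel to the $(X_i,X_j)$-plane, then it is a zero of $G_{ij}$. The other zeros are counted by Lemma \ref{curves} in each of the $\lesssim N_3\cdots N_d$ parallel lattice planes.
\end{proof}

\section{The Blaschke Condition for Lattice Zeros}

We return to the setting of Section 3 and let $\Lambda$ be the set of zeros of $f$ in $\bZ^d\cap\cC$. By (\ref{easy}) there is a $c_0>0$ such that $\kappa(I,t)<t^{-2}$ whenever $\vp<2c_0t^{-2}$. We call $(I,t)$ \emph{admissible} if
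$$
t\ge t_0\quad\mbox{and}\quad\vp\ge c_0t^{-2},
$$
where $t_0$ is taken sufficiently large after $\vp_0$ has been fixed. For admissible pairs, $k\le t/2$, and every fixed power of $1/\vp$ is negligible compared with every fixed positive power of $R=2^t$.

For $\xi\in\bZ^d$, the linear form $\xi\cdot x$ has norm
$$
\|\xi\|=R\bigl(|\xi\cdot\omega_I|^2+\vp^2|\xi'|^2\bigr)^{1/2}
$$
in cell coordinates, and $\vp R|\xi|\lesssim\|\xi\|\lesssim R|\xi|$. Let $W_1\le\dots\le W_d$ be the successive minima of $\bZ^d$ for this norm. Define
$$
q(I):=\frac{W_1W_2}{(\vp R)^2},\qquad\theta(I):=\frac{|I|}{\vp^2q(I)}.
$$
These numbers do not depend on $t$, and they change by bounded factors when $I$ is replaced by its parent. By (F5), $W_1\cdots W_d\asymp R^d|I|$. Hence
\begin{equation}\label{minima}
\vp R\lesssim W_i\lesssim R,\qquad1\lesssim q(I)\lesssim\vp^{-2},\qquad W_3\cdots W_d\asymp\theta(I)R^{d-2}.
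\end{equation}

Put $\gamma=1/(20d)$. Consider hyperplanes $\Pi=\{\xi\cdot x=c\}$ with $\xi\in\bZ^d$ primitive and $c\in\bZ$. We call $\Pi$ \emph{rich} for $(I,t)$ if it contains at least
$$
T(I,t):=\vp^{-\gamma}\theta(I)E(I,t)R^{d-1}
$$
points of $\Lambda\cap\tau(I,t)$. In the next three lemmas $(I,t)$ is admissible and is dropped from the notation.

\begin{lemma}\label{poor}
The number of points of $\Lambda\cap\tau$ that lie on no rich hyperplane is $\lesssim\vp^{-2\gamma}\theta E^2R^d$.
\end{lemma}
\begin{proof}
Choose a basis $\xi_1,\dots,\xi_d$ of $\bZ^d$ with $\|\xi_i\|\asymp W_i$, and put $X_i=\xi_i\cdot z$. Then $|X_i|\lesssim W_i\lesssim R$ on $\Omega$. Cover $\tau$ by $O(1)$ balls of radius $1/8$ centered in $\tau$. By Lemma \ref{cell} and a fixed rescaling, Lemma \ref{siegel} applies to each of them with $D\asymp ER$ and $A\asymp\vp^{-2}$. The product of the resulting polynomials vanishes on $\Lambda\cap\tau$. Its degree is at most $n$, where $n\asymp ER\log^d(1/\vp)$.

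The rational linear factors account for at most $nT$ of the points in question. To the remaining factor we apply Lemma \ref{hyper} with $N_i=CW_i$ and $\vartheta=\gamma/2$. Since $R/n\lesssim\vp^{-2}$ and $R^{2/3}\lesssim n$, (\ref{minima}) gives $\lesssim\theta R^{d-2}n^2\vp^{-\gamma}$ further points. Both bounds are $\lesssim\vp^{-2\gamma}\theta E^2R^d$.
\end{proof}

A rich hyperplane may be almost parallel to the rays through the cell. We show that $f$ is very small on it, and stays very small down to the scale at which it crosses those rays transversally. Write $\Pi_\bC$ for the complexification of $\Pi$, and put $U=\vp^{-d-1}$.

\begin{lemma}\label{valley}
Let $\Pi=\{\xi\cdot x=c\}$ be rich, and let $\sigma$ be its distance from the origin in cell coordinates. Then $|\xi|\le U$. If $\sigma>0$, there is a ball $\cB_\Pi\subseteq\Omega$ of radius $\asymp\sigma$, centered at a real point of $\Pi$, such that $\hat x_1\asymp\sigma$ on $\cB_\Pi$ and
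$$
V\gtrsim\vp^{-\gamma}E\sigma R\quad\mbox{on }\cB_\Pi\cap\Pi_\bC.
$$
\end{lemma}
\begin{proof}
By (F5) in the original coordinates, $\Pi$ has $\lesssim R^{d-1}/|\xi|+R^{d-2}$ lattice points in $\tau$. By (\ref{minima}), $T\gtrsim\vp^{d+1-\gamma}R^{d-1}$. Hence $|\xi|\le U$.

For the rest of the proof we use cell coordinates. The lattice $\Gamma=\bZ^d\cap\xi^\perp$ has covolume $\|\xi\|/(R^d|I|)$. Its dual consists of the restrictions to $\xi^\perp$ of the forms $\eta\in\bZ^d$. If $\eta$ is not parallel to $\xi$, then (F5) for the lattice spanned by $\xi$ and $\eta$ shows that the restriction has norm
\begin{equation}\label{gradient}
\frac{\|\xi\wedge\eta\|}{\|\xi\|}\gtrsim\frac1h,\qquad\mbox{where}\quad h:=\frac{\|\xi\|}{W_1W_2}\le R^{-2/3}.
\end{equation}
By (F5) again, the successive minima of $\Gamma$ are $O(h)$. So a ball of radius $h$ contains $\lesssim h^{d-1}R^d|I|/\|\xi\|$ lattice points of $\Pi$.

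Some ball $B(x_0,\frac1{16})$ with $x_0\in\Pi\cap\tau$ contains $\gtrsim T$ points of $\Lambda\cap\Pi$. Apply Lemma \ref{separated} in $\Pi_\bC$ to a maximal $h$-separated subset of these points. Unless $f|_{\Pi_\bC}$ vanishes identically, its zero set in $B(x_0,\frac14)$ has area
$$
\gtrsim h^{d-2}\,\frac{T\|\xi\|}{h^{d-1}R^d|I|}=\frac{TW_1W_2}{R^d|I|}=\vp^{-\gamma}ER.
$$
By (F2) in $\Pi_\bC\cap B(x_0,\frac12)$, we have in either case
\begin{equation}\label{deep}
V\gtrsim\vp^{-\gamma}ER\quad\mbox{on }\Pi_\bC\cap B(x_0,\tfrac14).
\end{equation}
As $\sigma\le d+1$, this proves the lemma when $\sigma\ge1/100$.

Let $\sigma<1/100$. Let $p$ be the point of $\Pi$ nearest to the origin, and put $v_0=x_0-p$. The first coordinate of $v_0$ is at least $0.99$, and $|v_0|\le d+2$. For $z_0\in B(p,\sigma)$, the map $\zeta\mapsto z_0+\zeta v_0$ therefore sends the half-disc
$$
\{\re\zeta>5\sigma,\ |\zeta-5\sigma|<2\}
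$$
into $\Omega$. If $z_0\in\Pi_\bC$, it sends the disc $|\zeta-1|<1/(10d+20)$ into the set in (\ref{deep}). By (F1), $V(z_0+10\sigma v_0)\gtrsim\sigma\vp^{-\gamma}ER$. We take $\cB_\Pi=B(p+10\sigma v_0,\sigma)$.
\end{proof}

In the following count the curvature term $\kappa$ does not appear. This is what makes the sum over $t$ converge.

\begin{lemma}\label{count}
The number of rich hyperplanes is $\lesssim\eps R$.
\end{lemma}
\begin{proof}
Say that a rich hyperplane is of class $j\ge0$ if $2^{-j-1}<\sigma/(d+1)\le2^{-j}$. Let $J_j$ be the number of these, and put $r=2^{t-j}\asymp\sigma R$. Since $|\xi|\le U$ and $|c|=\sigma\|\xi\|$, we have
\begin{equation}\label{trivial}
J_j\lesssim U^{d+1}r\qquad(j\le t/2).
\end{equation}
For the same reason, the rich hyperplanes with $\sigma=0$ or $j>t/2$ number $\lesssim U^{d+1}R^{1/2}\lesssim Rt^{-2}$ in all. By the definition of $\eps$, it now suffices to prove
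\begin{equation}\label{goal}
J_j\lesssim2^{-j/2}R\,(\beta_{k+j}+t^{-2})\qquad(j\le t/2).
\end{equation}
If $\beta_{k+j}>E$, then $j>k$ because $\beta_{2k}\le E$. Moreover $\beta_{k+j}>\vp^2$. As $U^{d+1}\vp^{-2}\le2^{k/2}$, (\ref{goal}) then follows from (\ref{trivial}). We assume from now on that $\beta_{k+j}\le E$, and put
$$
\delta(w):=B_{t+k}(w)-B_{t-j-k}(w)+t^{-2}.
$$
The mean of $\delta$ over $I^*$ is at most $\beta_{k+j}+t^{-2}\le2E$.

\emph{Choice of directions.} Let $\Pi$ be of class $j$, and consider the real patch $\Pi\cap\frac12\cB_\Pi$. Its radial projection to the plane $\hat x_1=1$ has Jacobian $\sigma/\hat x_1^d\asymp\sigma^{1-d}$. Hence the set of $w\in I^*$ for which the ray $\bR_+\omega$ meets the patch has measure $\asymp|I|$. Call the meeting point $x_\Pi(w)$.

We remove from this set the $w$ with $\delta(w)>\vp^{-\gamma/2}E$. By Chebyshev's inequality they form a proportion $O(\vp^{\gamma/2})$. We also remove the $w$ for which
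$$
\dist(\eta\cdot x_\Pi(w),\bZ)<U^{-d-1}
$$
for some $\eta\in\bZ^d$ that is not parallel to $\xi$ and has $|\eta|\le U$. By (\ref{gradient}) and $\sigma\gtrsim R^{-1/2}$, the affine function $\eta\cdot x$ varies by more than $1$ over the patch. Each $\eta$ thus removes a proportion $O(U^{-d-1})$, and all of them together remove $O(1/U)$. For small $\vp_0$, the remaining set $S_\Pi$ has measure $\gtrsim|I|$.

\emph{Counting on one line.} Fix $w$ belonging to at least one $S_\Pi$. Take $y$ and $v$ from Lemma \ref{ray} with $s=t-j$. Suppose that $w\in S_\Pi$. In cell coordinates, the ray makes an angle $\gtrsim1$ with $\Pi$, and $y$ has length $O(\vp\sigma)$. The line $iy+\zeta\omega$ therefore meets $\Pi_\bC$ inside $\cB_\Pi$, at a parameter $\zeta_\Pi$ satisfying
$$
(\re\zeta_\Pi)\,\omega=x_\Pi(w),\qquad\re\zeta_\Pi\asymp r,\qquad|\im\zeta_\Pi|\le r.
$$
By Lemma \ref{valley} and (\ref{ell}),
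$$
v(\zeta_\Pi)\ge V(iy+\zeta_\Pi\omega)-C\kappa r\gtrsim\vp^{-\gamma}Er.
$$
Let $\tilde\Pi=\{\eta\cdot x=\tilde c\}$ be another hyperplane of class $j$ with $w\in S_{\tilde\Pi}$. Then $|\eta\cdot x_\Pi(w)-\tilde c|\ge U^{-d-1}$. This holds by construction if the hyperplanes are not parallel, and by integrality if they are. Since $|\eta\cdot\omega|\lesssim U$, the points $\zeta_\Pi$ are at mutual distances $\gtrsim U^{-d-2}$.

Apply (F3), rescaled by $r$, to the function $f(iy+\zeta\omega)e^{-B_{t+k}(w)\zeta}$, whose modulus is $e^{-v}$. We may take $n\asymp\delta(w)r\ge1$ and
$$
M\asymp\vp^{-\gamma}E/\delta(w)\ge\vp^{-\gamma/2}.
$$
It follows that the number of $\Pi$ with $w\in S_\Pi$ is
$$
\lesssim\delta(w)r+U^{d+2}re^{-cM}\lesssim\delta(w)r.
$$
The last step uses $e^{-cM}\lesssim M^{-1}e^{-cM/2}\lesssim\delta(w)\vp^{-2}\exp(-c'\vp^{-\gamma/2})$.

Integrating this bound over $w\in I^*$ gives $J_j\lesssim r(\beta_{k+j}+t^{-2})$, which implies (\ref{goal}).
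\end{proof}

We can now prove the main result.

\begin{theorem}\label{main}
Let $d\ge1$, let $\cC\subseteq\bR^d$ be an open convex cone, and let $\cC_0\subseteq\cC\cup\{0\}$ be a closed cone. If $f\not\equiv0$ is bounded and holomorphic on $\cC+i\bR^d$, then
$$
\sum_{\substack{\lambda\in\bZ^d\cap\cC_0\setminus\{0\}\\ f(\lambda)=0}}|\lambda|^{-d}<+\infty.
$$
\end{theorem}
\begin{proof}
For $d=1$ this is the Blaschke condition, so let $d\ge2$ and normalize $|f|\le1$. By compactness, and after permuting and reflecting coordinates, it suffices to treat the cone over a cube $Q$ as in Section 3. Let $\Lambda_t$ be the set of points of $\Lambda$ in this cone with $2^t\le\lambda_1<2^{t+1}$. We must show that $\sum_t2^{-td}\#\Lambda_t<\infty$. By (\ref{easy}), we may increase $t_0$ so that $\eps(I,t)\le\kappa(I,t)$ for all $t\ge t_0$ and all cubes of the top side $\vp_0$.

Let $t\ge t_0$ and $\lambda\in\Lambda_t$. Descend through the cubes containing $\lambda'/\lambda_1$, starting from side $\vp_0$. Stop at the first cube $I$ for which one of the following holds:
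\begin{description}
\item[(a)] $\lambda$ lies on a hyperplane that is rich for $(I,t)$;
\item[(b)] (a) fails, and $\eps(I,t)>\kappa(I,t)$.
\end{description}
By the choice of $c_0$, we stop at an admissible pair.

A point can stop at a top cube only through (a). A hyperplane has $O(R^{d-1})$ lattice points in the cell. By Lemma \ref{count} and (\ref{easy}), such points contribute a finite amount to $\sum_t2^{-td}\#\Lambda_t$.

Now let $I$ have a parent $I'$, and suppose that some point stops at $I$. That point did not stop at $I'$, so $\eps(I',t)\le\kappa(I',t)$. If a point stops at $I$ through (a), its hyperplane is not rich for $(I',t)$. By Lemma \ref{count} and (\ref{easy}), the number of such points is
$$
\lesssim T(I',t)\,\eps(I,t)R\lesssim\vp^{-\gamma}\theta(I')\kappa(I',t)\eps(I',t)R^d.
$$
If a point stops at $I$ through (b), then
$$
E(I,t)^2\le4\eps(I,t)^2\lesssim\kappa(I',t)\eps(I',t).
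$$
Lemma \ref{poor} gives the same bound for the number of these points, with $2\gamma$ in place of $\gamma$. It therefore remains to prove that the sums
$$
\Sigma(\vp):=\vp^{-2\gamma}\sum_{I\ {\rm of\ side}\ \vp}\frac{|I|}{\vp^2q(I)}\sum_t\kappa(I,t)\eps(I,t)
$$
have a finite total over dyadic $\vp\le\vp_0$.

Put $M=\vp^{-3\gamma}$. By Lemma \ref{energy}, the cubes with $q(I)\ge M$ contribute $\lesssim k\vp^\gamma$ to $\Sigma(\vp)$.

If $q(I)<M$, then $W_2\lesssim M\vp R$ by (\ref{minima}). There are thus independent $\xi,\eta\in\bZ^d$ of length $O(M)$ with
$$
|\xi\cdot\omega|+|\eta\cdot\omega|\lesssim M\vp\qquad\mbox{for all }w\in I.
$$
For a fixed pair $\xi,\eta$, the $w\in Q$ with this property have measure $O(M^2\vp^2)$. Indeed, the corresponding points $a\omega$, $1\le a\le2$, lie in a bounded part of the intersection of two slabs, and $|\xi\wedge\eta|\ge1$. There are $O(M^{2d})$ pairs, so these cubes have total measure $\lesssim M^{2d+2}\vp^2$. By (\ref{easy}) and $q\gtrsim1$, they contribute
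$$
\lesssim k\,\vp^{1-2\gamma}M^{2d+2}=k\,\vp^{1-(6d+8)\gamma}\le k\,\vp^{1/2}.
$$
Hence $\Sigma(\vp)\lesssim\vp^\gamma\log(1/\vp)$, which is summable.
\end{proof}

\section{Polynomial Kernels}

We now draw the consequences for approximation. For $d=2$, part (i) of the next theorem is the statement conjectured by Korevaar.

\begin{theorem}\label{thmmuntz}
Let $d\ge1$.
\begin{description}
\item[(i)] If $\Lambda\subseteq\bN^d$ satisfies the M\"untz condition (\ref{muntz}), then $\spn\{x^\lambda:\lambda\in\Lambda\}$ is dense in the space of continuous functions on $[0,1]^d$ that vanish where $x_1\cdots x_d=0$. In particular, it is dense in $L^p([0,1]^d)$ for $1\le p<\infty$.
\item[(ii)] If $\Lambda\subseteq\bZ^d\setminus\{0\}$ and $\sum_{\lambda\in\Lambda}|\lambda|^{-d}=+\infty$, then $\spn\{x^\lambda:\lambda\in\Lambda\}$ is dense in $C(\cZ)$ for every compact $\cZ\subseteq(0,\infty)^d$.
\end{description}
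\end{theorem}
\begin{proof}
Suppose that a nonzero finite measure $\mu$ on $(0,1]^d$, respectively on $\cZ$, annihilates the monomials. Then $f(z)=\int x^zd\mu(x)$ is nontrivial and vanishes on $\Lambda$. In case (i), $f$ is bounded on the tube over the open orthant, contradicting Theorem \ref{main}.

In case (ii), $f$ is entire and $|f(z)|\le Ce^{a|\re z|}$ for some $a>0$. Hence $f(z)\exp(\mp2a\sqrt d\,z_i)$ is bounded on the tube over the cone $\{\pm x_i>|x|/(2\sqrt d)\}$. The closed cones $\{\pm x_i\ge|x|/\sqrt d\}$ cover $\bR^d$, and Theorem \ref{main} again gives a contradiction.
\end{proof}

\begin{theorem}\label{thmkernel}
Let $K$ be given by (\ref{kernel}). Suppose that $\alpha_0>0$ and that every $\Lambda_{J,p}$ satisfies the M\"untz condition in dimension $|J|$. Then $K$ is universal on $\bR^d$.
\end{theorem}
\begin{proof}
Combine Lemma \ref{mellin} with Theorem \ref{main}.
\end{proof}

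For $d=1$ the hypothesis is the necessary and sufficient condition of \cite{WZ}. For $d\ge2$, condition (\ref{muntz}) is not necessary for the completeness of an individual system \cite{Hellerstein}, and we do not claim to describe all complete systems. It is, however, the exact threshold among conditions on the number of exponents. Fix an interior cone, and let $p_t(\Lambda)$ be the proportion of its lattice points with $2^t\le\lambda_1<2^{t+1}$ that belong to $\Lambda$. Then (\ref{muntz}) for this cone says that $\sum_tp_t(\Lambda)=+\infty$.

\begin{proposition}
Let $0\le p_t\le1$ for $t\ge0$. The system $\{x^\lambda:\lambda\in\Lambda\}$ is complete in $L^2([0,1]^d)$ for every $\Lambda\subseteq\bN^d$ with $p_t(\Lambda)\ge p_t$, $t\ge0$, if and only if $\sum_tp_t=+\infty$.
\end{proposition}
\begin{proof}
Sufficiency is Theorem \ref{thmmuntz}. Suppose that $\sum p_t<\infty$. From each $[2^t,2^{t+1})$ select the $\lceil p_t2^t\rceil$ integers $n$ for which the section $\lambda_1=n$ of the cone has the most lattice points. The resulting set $S$ has $\sum_{n\in S}1/n<\infty$. Then $\Lambda=S\times\bN^{d-1}$ satisfies $p_t(\Lambda)\ge p_t$, and its monomials are incomplete by the M\"untz theorem in the first variable.
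\end{proof}

We close with an example showing that the lattice cannot be replaced by a separated set, although this is possible when $d=1$.

\begin{proposition}
Let $d\ge2$. There is a uniformly separated set $\Lambda$ of real vectors in an interior cone such that $\sum_{\lambda\in\Lambda}|\lambda|^{-d}=+\infty$, while $\spn\{x^\lambda:\lambda\in\Lambda\}$ is not dense in $C(\cZ)$ for some compact $\cZ\subseteq(0,\infty)^d$.
\end{proposition}
\begin{proof}
Put $m_t=2^t/t$, $a_t=\sum_{j=1}^t4/j^2$ and $b_t=\sum_{j=1}^t2^{j+2}/j^2$. The function
$$
F(z_1,z_2)=\sum_{t\ge1}e^{-b_t}\int_{-4}^4e^{z_1(a_t-s^2)+z_2s}\cos(m_ts)\,ds
$$
is the Laplace transform of a nonzero finite measure with compact support. For real $x$ with $x_1\ge1$ and $|x_2|\le x_1$, evaluating the Gaussian integrals gives
$$
F(x)=\sqrt{\frac\pi{x_1}}\,e^{x_2^2/4x_1}\sum_te^{l_t}\Bigl(e^{-m_t^2/4x_1}\cos\frac{m_tx_2}{2x_1}+O(e^{-x_1})\Bigr),\qquad l_t:=a_tx_1-b_t.
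$$
Let $\frac54\,2^t\le x_1\le\frac74\,2^t$. Since $l_j-l_{j-1}=4(x_1-2^j)/j^2$, we have
$$
\sum_{j\ne t}e^{l_j}\lesssim t\exp\Bigl(l_t-\frac{2^t}{(t+1)^2}\Bigr),\qquad\mbox{whereas}\qquad\frac{m_t^2}{4x_1}\le\frac{2^t}{5t^2}.
$$
For large $t$, the sign of $F$ therefore alternates at the points $x_2\in(2\pi x_1/m_t)\bZ$ with $|x_2|\le x_1$. For each integer $x_1$ in the above range, take one zero from every second gap between these points. This gives a $1$-separated set with $\gtrsim4^t/t$ points at scale $2^t$.

If $d>2$, append all integer coordinates with $|x_i|\le x_1$, $3\le i\le d$. We obtain a separated set in the cone $\{|x_i|\le x_1,\ 2\le i\le d\}$ over which $\sum|\lambda|^{-d}$ diverges, by comparison with $\sum1/t$. An invertible linear map takes this cone into an interior cone, and takes $F$ to another Laplace transform of a compactly supported measure. The substitution $x_i=e^{s_i}$ turns that measure into the required annihilating measure.
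\end{proof}

\end{document}
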